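# Robust Policy Optimization with Baseline Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to improve safely on a baseline policy using an inaccurate simulator. The natural objective maximizes the worst-case improvement over the baseline, and it is NP-hard. We show that logs of the baseline itself remove this obstacle. From $n$ baseline episodes in an MDP with $S$ states, a polynomial-time algorithm returns, with high probability, a safe policy whose true improvement is at least the optimum of the NP-hard problem minus $\tilde O(\sqrt{S/n})$. It also attains the larger min–max value, in which nature reveals its model first. The logs need not contain actions or cover any other policy, and the horizon enters the error only through a logarithm. The rate is optimal up to logarithmic factors. This holds for all algorithms against the min–max value and, under the randomized exponential time hypothesis, for polynomial-time algorithms against the original objective. Both lower bounds hold even if the baseline performance is known exactly.

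## 1 Introduction

An organization that considers replacing its current strategy usually has two sources of information. One is a simulator, which covers all actions but is inaccurate. The other is a record of the current strategy, which is accurate but says little about untried actions. The task is to produce a new policy that is *safe*, meaning no worse than the current one, and that improves on it as much as the evidence allows.

Chow, Petrik and Ghavamzadeh [1] proposed four *model-based* methods for this task and described a trade-off between their *complexity* and their *conservatism*. Three of them compare a pessimistic value with the known performance of the baseline. The fourth maximizes the worst-case difference between the new policy and the baseline, and its solution was left open. The same authors later showed that this *robust baseline regret* problem is NP-hard, and that it is tractable when the entire Markov chain of the baseline is known exactly [2]. Later work restricts the policy near the baseline [3], optimizes the objective by adversarial training [4], or proves further hardness results for robust regret [5].

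Following [1], we assume that 1) the system is a discounted Markov decision process (MDP); 2) a simulator and an error bound are given; 3) the baseline policy is given; and 4) its performance is known. The last assumption is justified in [1] by the availability of data from the baseline. We show that summarizing this data by one number discards what is needed for efficient computation. The data should instead be summarized by a *certificate*, a pair of functions that proves the baseline performance through Bellman inequalities. A certificate adds two linear constraints per state to the uncertainty set. Solving the resulting robust MDP (RMDP) then matches the NP-hard objective up to the width of the certificate.

Section 3.1 proves this reduction, and Section 3.2 learns a certificate at the optimal rate. Section 3.3 removes the statistical dependence on the number of states, for deterministic baselines whose dynamics can be learned. Section 4 gives the lower bounds. Table 1 summarizes the results.

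| Information about the baseline | Shortfall in polynomial time | Result |
|---|---|---|
| Its transition matrix | $0$ | [2] |
| Its value function | $0$ | Theorem 1 |
| $n$ episodes, states only | $\tilde\Theta(\sqrt{S/n})$ | Theorems 2, 4, 5 |
| A model with on-policy error $\delta$ | $O(H^{3/2}\sqrt\delta)$ | Theorem 3 |

*Table 1: Shortfall of the true improvement from the robust baseline regret optimum, up to numerical tolerance. Here $H$ is the effective horizon.*

Several ingredients come from earlier work. Fixing a value function constrains a model linearly, as in value equivalence [7], and uncertainty sets have been shaped along value functions in [8]. Our estimator uses the pessimistic operator and subsampling of [9], the leave-one-out argument of [10], and the total variance argument of [11]. Bellman inequalities serve as certificates in [12]. The contributions here are the reduction, the resulting guarantees without coverage, and the matching lower bounds.

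## 2 Preliminaries

An MDP is a tuple $\langle\mathcal X,\mathcal A,r,P,p_0,\gamma\rangle$ with $S=|\mathcal X|$ states, finitely many actions, rewards in $[0,1]$ and $\gamma\in(0,1)$. Only $P$ is unknown. We write $H=1/(1-\gamma)$ and normalize returns to $[0,1]$:
$$\rho(\pi,P)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(X_t,A_t)=p_0^\top V^\pi_P,\qquad \rho^\star(P)=\max_\pi\rho(\pi,P).$$
The sets of stationary and history-dependent randomized policies are $\Pi_S$ and $\Pi_H$.

**Assumption 1.** The true model $P^\star$ belongs to a known set $\mathcal U=\prod_x\mathcal U_x$. Each $\mathcal U_x$ is a polytope of tuples $(P(\cdot|x,a))_{a\in\mathcal A}$, described by linear inequalities, possibly with auxiliary variables.

The main example is the set of [1], built from a simulator $\widehat P$ and an error function $e$:
$$\mathcal U(\widehat P,e)=\{P:\|P(\cdot|x,a)-\widehat P(\cdot|x,a)\|_1\le e(x,a)\ \ \forall x,a\}.$$

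The baseline is $\pi_B\in\Pi_S$, and its performance is $\rho_B=\rho(\pi_B,P^\star)$. The *improvement* of $\pi$ is $\rho(\pi,P^\star)-\rho_B$, and $\pi$ is *safe* if this is nonnegative. Let $r_B$ and $P_B$ be the reward and transition matrix induced by $\pi_B$, and let
$$T_Pv=(1-\gamma)r_B+\gamma P_Bv .$$

**Assumption 2.** We observe $n\ge2$ independent episodes of $\pi_B$ in the true MDP. An episode starts from $p_0$, ends at each visited state with probability $1-\gamma$, and records only states.

We compare policies with three benchmarks:
$$\Gamma=\sup_{\pi\in\Pi_H}\min_{P\in\mathcal U}\big(\rho(\pi,P)-\rho(\pi_B,P)\big),\qquad
\overline\Gamma=\min_{P\in\mathcal U}\big(\rho^\star(P)-\rho(\pi_B,P)\big),$$
$$\Psi(\varepsilon)=\min\{\rho^\star(P):P\in\mathcal U,\ |\rho(\pi_B,P)-\rho_B|\le\varepsilon\}.$$
The first is the robust baseline regret optimum, with all policies allowed. The second lets the policy depend on the model. The third also uses the baseline performance. No return above $\Psi(0)$ can be promised across all models consistent with the four assumptions of [1], even by a method that is told $P^\star$. The definitions directly give
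$$\Psi(\varepsilon)-\rho_B\ \ge\ \overline\Gamma-\varepsilon\ \ge\ \Gamma-\varepsilon,
\qquad \Psi(\varepsilon)\ \ge\ \max_\pi\min_{P\in\mathcal U}\rho(\pi,P).\tag{1}$$

## 3 Computing Safe Policies

A direct way to use $\rho_B$ is to keep only the models that reproduce it. This constraint is nonconvex and couples all states, so dynamic programming no longer applies. We replace it with constraints that hold state by state.

### 3.1 Solution based on a Calibrated Robust MDP

A *certificate* is a pair $v^-,v^+\in\mathbb R^{\mathcal X}$ such that
$$v^-\le T_{P^\star}v^-\qquad\text{and}\qquad T_{P^\star}v^+\le v^+ .$$
Its *width* is $p_0^\top(v^+-v^-)$.

> **Algorithm 1: Solution based on the calibrated RMDP**
>
> **Input:** $\mathcal U$, $\pi_B$, $\rho_B$ and a pair $(v^-,v^+)$. **Output:** policy $\pi_C$.
> 1. Set $\mathcal U'\leftarrow\{P\in\mathcal U: v^-\le T_Pv^-,\ T_Pv^+\le v^+\}$. If it is empty, return $\pi_B$.
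> 2. Set $\pi_0\leftarrow\arg\max_{\pi\in\Pi_S}\min_{P\in\mathcal U'}\rho(\pi,P)$, and let $\rho_0$ be the optimal value.
> 3. Return $\pi_0$ if $\rho_0>\rho_B$, and $\pi_B$ otherwise.

**Theorem 1.** *Given Assumption 1 and a certificate of width at most $\varepsilon$, the policy $\pi_C$ is safe and*
$$\rho(\pi_C,P^\star)\ge\Psi(\varepsilon).$$
*In particular, its improvement is at least $\overline\Gamma-\varepsilon$. For any $\xi>0$, a safe policy meeting these bounds up to $\xi$ can be computed in time polynomial in the input size, $H$ and $\log(1/\xi)$.* **(Appendix A.1)**

The baseline's value function, used as both $v^-$ and $v^+$, is a certificate of width zero. In the worst case, these $S$ numbers are therefore worth as much as the entire true model. By (1), $\pi_C$ also retains the guarantee of the ordinary RMDP.

**Remark.** If $\rho_B$ is unknown, step 3 may use $p_0^\top v^+$ in its place. The policy remains safe, with improvement at least $\overline\Gamma-\varepsilon$.

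It remains to find a narrow certificate. Confidence bounds on the value function do not suffice, because they need not satisfy the Bellman inequalities.

### 3.2 Solution based on Baseline Episodes

Fix a failure probability $\beta\in(0,1)$ and let $L=\lceil\ln(30SnH/\beta)\rceil$.

> **Algorithm 2: Certificate from baseline episodes**
> 1. Form two disjoint groups of $k=\lfloor n/2\rfloor$ episodes.
> 2. Let $N'_x$ be the number of transitions out of $x$ in the first group. If they come from at least $80L$ distinct episodes, set $M_x\leftarrow\lfloor N'_x/3\rfloor$. Otherwise set $M_x\leftarrow0$.
> 3. Let $\mu_x$ be the empirical law of the first $M_x$ successors of $x$ in the second group. If some $x$ has too few, return the constant pair $(0,1)$.
> 4. Set $\ell_x\equiv0$ if $M_x=0$. Otherwise, with $\kappa_x=16L/M_x$, set
> $$\ell_x(f)=\Big(\mu_xf-\sqrt{\kappa_x\operatorname{Var}_{\mu_x}(f)+\kappa_x^2}-\kappa_x\Big)_+ .$$
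> 5. Let $v^-\in[0,1]^{\mathcal X}$ solve $v(x)=(1-\gamma)r_B(x)+\gamma\ell_x(v)$ for all $x$.
> 6. Let $1-v^+$ solve the same equation with $1-r_B$ in place of $r_B$. Return $(v^-,v^+)$.

Let $q(x)$ be the probability that an episode contains a transition out of $x$, and put
$$S_n=1+\sum_x\min\{1,nq(x)\}\le S+1 .$$
This measures how many states the baseline visits in $n$ episodes.

**Theorem 2.** *Given Assumptions 1 and 2, with probability at least $1-\beta$ Algorithm 2 returns a certificate of width at most*
$$\varepsilon_n=C\sqrt{S_nL/n},$$
*where $C$ is a universal constant. Algorithms 2 and 1 can be implemented in time polynomial in the input size, $n$ and $H$ so that, with the same probability, the returned policy is safe and*
$$\rho(\pi_C,P^\star)\ \ge\ \Psi(\varepsilon_n)-\tfrac1n\ \ge\ \rho_B+\overline\Gamma-\varepsilon_n-\tfrac1n .$$
**(Appendix A.2)**

The error does not depend on the number of actions, the size of the simulator's error, or the overlap between the baseline and good policies. Algorithm 2 never reads $\mathcal U$, so the simulator may be built from the same episodes. The conclusion then holds whenever also $P^\star\in\mathcal U$. The bound is useful once $n$ is nearly linear in $S$, whereas estimating a general baseline transition matrix in $L_1$ requires order $S^2$ transitions.

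### 3.3 Solution based on a Learned Baseline Model

When states rarely repeat, one may instead fit a model of the baseline's transitions by supervised learning. Such a model is accurate only on average under the baseline, and a new policy may concentrate where it is wrong. For the sets $\mathcal U(\widehat P,e)$, a mixture of RMDP solutions handles this difficulty.

Let $d$ be the normalized state occupancy of the baseline in the true MDP, and let TV denote total variation distance.

**Theorem 3.** *Let $P^\star\in\mathcal U=\mathcal U(\widehat P,e)$. Suppose that $\pi_B$ is deterministic and that some state is known to be absorbing with zero reward. Suppose we are given $\delta\in(0,1]$ and a transition matrix $Q$ with*
$$\sum_x d(x)\,\mathrm{TV}\big(Q(\cdot|x),P^\star_B(\cdot|x)\big)\le\delta .$$
*Then solving $O(1+S/\delta)$ rectangular RMDPs yields a safe mixture of stationary policies with improvement at least $\overline\Gamma-O(H^{3/2}\sqrt\delta)$.* **(Appendix A.3)**

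Only the on-policy prediction error enters this guarantee. We do not claim that its dependence on $H$ and $\delta$ is optimal.

## 4 Comparison with the Best Possible Methods

We now show that the rate in Theorem 2 cannot be improved beyond logarithmic factors. Both results use the sets $\mathcal U(\widehat P,e)$ and a deterministic baseline. The competing algorithm knows $\rho_B$ exactly, may return a history-dependent policy, and need not be safe.

**Theorem 4.** *There are constants $c,S_0>0$ with the following property. For all $n\ge S\ge S_0$ there is an instance with at most $S$ states, three actions and $\gamma=2/3$ on which every algorithm, for some true model, has improvement below*
$$\overline\Gamma-c\sqrt{S/n}$$
*with probability greater than $1/3$. On this instance $\Gamma=0<\overline\Gamma$.* **(Appendix A.4)**

The smaller benchmark $\Gamma$ can be approached with no data at all, given enough computation. Any lower bound for it must therefore be computational.

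**Theorem 5.** *Fix an integer $b\ge1$. Suppose a randomized polynomial-time algorithm, given $n=S^b$ episodes, returns a policy executable in polynomial time whose improvement is at least*
$$\Gamma-\lambda(S)\sqrt{S/n}$$
*with probability at least $2/3$, on every instance and for every true model.*

1. *If $\lambda(S)=S^{-\alpha}$ for some $\alpha>0$, then $\mathsf{NP}=\mathsf{RP}$.*
2. *If $\lambda(S)=(\log_2S)^{-15}$, then Hamiltonian path on $m$ vertices has a randomized $2^{O(\sqrt m)}$-time algorithm.*

*Both statements hold even if $\Gamma$ is restricted to deterministic stationary policies.* **(Appendix A.4)**

The randomized exponential time hypothesis excludes $2^{o(m)}$-time algorithms for Hamiltonian path [14]. Under it, Theorems 2 and 5 determine the polynomial-time rate up to logarithmic factors.

## 5 Conclusion

Data from the baseline governs the trade-off between complexity and conservatism. With $n$ episodes, restricting to polynomial time costs $\tilde\Theta(\sqrt{S/n})$ of guaranteed improvement in the worst case, and one calibrated RMDP achieves this rate. Knowing the baseline performance exactly does not change the rate. The result is an instance of data substituting for computation, a phenomenon studied in learning theory in [15].

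Two questions remain open. One is the optimal rate in Theorem 3. The other is whether that theorem extends to randomized baselines.

## A Proofs

### A.1 Proof of Theorem 1

We first recall the saddle-point property of rectangular sets [6].

**Lemma 1.** *Let $\mathcal V=\prod_x\mathcal V_x$ have nonempty, compact and convex factors. Then some $P^\circ\in\mathcal V$ satisfies $\max_{\pi\in\Pi_S}\min_{P\in\mathcal V}\rho(\pi,P)=\rho^\star(P^\circ)$.*

*Proof.* The operator
$$(\mathcal BW)(x)=\max_{\pi(\cdot|x)}\ \min_{P_x\in\mathcal V_x}\ \sum_a\pi(a|x)\big[(1-\gamma)r(x,a)+\gamma P(\cdot|x,a)^\top W\big]$$
is a monotone $\gamma$-contraction. Let $W$ be its fixed point. At each state the expression is bilinear on compact convex sets, so it has a saddle point $(\pi^\circ(\cdot|x),P^\circ_x)$. Iterating the saddle inequalities gives $V_P^{\pi^\circ}\ge W\ge V^\pi_{P^\circ}$ for all $P\in\mathcal V$ and all $\pi$. Both sides of the claim therefore equal $p_0^\top W$. ∎

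*Proof of Theorem 1.* The two constraints at state $x$ are linear and involve only transitions out of $x$. Thus $\mathcal U'$ is a product of polytopes, and it contains $P^\star$ by the definition of a certificate.

For $P\in\mathcal U'$, iterating the monotone contraction $T_P$ gives $v^-\le V_P^{\pi_B}\le v^+$. Hence $\rho(\pi_B,P)$ and $\rho_B$ both lie in $[p_0^\top v^-,p_0^\top v^+]$ and differ by at most $\varepsilon$. Lemma 1, applied to $\mathcal U'$, gives
$$\rho(\pi_0,P^\star)\ \ge\ \rho_0\ =\ \rho^\star(P^\circ)\ \ge\ \Psi(\varepsilon).$$
The returned policy has true return at least $\max\{\rho_0,\rho_B\}$. This proves both safety and the bound.

For the running time, iterate $W_{j+1}=\mathcal BW_j$ from $W_0=0$, rounding down to a grid of mesh $\xi/(2H)$. Each update is one linear program per state. By monotonicity, $W_j\le W_{j+1}\le\mathcal BW_j$, so a policy that is greedy for $W_j$ has worst-case value at least $W_j$. Also $\|W-W_j\|_\infty\le\gamma^j+\xi/2$. It suffices to stop when $\gamma^j\le\xi/2$ and use $p_0^\top W_j$ as $\rho_0$.

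For the remark, acceptance is safe because $p_0^\top v^+\ge\rho_B$. Moreover, $\rho_0=\rho^\star(P^\circ)\ge\overline\Gamma+p_0^\top v^-$. An accepted policy therefore has improvement at least $\overline\Gamma-\varepsilon$, and rejection implies $\overline\Gamma\le\varepsilon$. ∎

### A.2 Proof of Theorem 2

Write $P_x=P_B^\star(\cdot|x)$ and $v=v^-$. We show that, with probability at least $1-\beta/2$,
$$v\le T_{P^\star}v\qquad\text{and}\qquad\rho_B-p_0^\top v=O\big(\sqrt{S_nL/n}\big).$$
The same statement for the rewards $1-r_B$ gives the result for $v^+$.

We use two forms of Bernstein's inequality [16].

- The mean of $M$ i.i.d. variables in $[0,1]$ with variance $\sigma^2$ is within $\sqrt{2\sigma^2L/M}+L/M$ of its expectation, except with probability $2e^{-L}$.
- If independent variables satisfy $\sum_i\mathbb E|Z_i|^j\le\frac{j!}2\nu c^{j-2}$ for all $j\ge2$, their sum deviates from its expectation by $s$ or more with probability at most $2\exp(-s^2/(2\nu+2cs))$.

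**Step 1: the fixed point.** For $f\in[0,1]^{\mathcal X}$ let
$$g_x(f)=\mu_xf-\sqrt{\kappa_x\operatorname{Var}_{\mu_x}(f)+\kappa_x^2}.$$
Its partial derivative in $f(y)$ is
$$\mu_x(y)\Big[1-\frac{\kappa_x(f(y)-\mu_xf)}{\sqrt{\kappa_x\operatorname{Var}_{\mu_x}(f)+\kappa_x^2}}\Big].$$
These derivatives are nonnegative and sum to one. So $g_x$ is 1-Lipschitz in the supremum norm, and the map in step 5 of Algorithm 2 is a $\gamma$-contraction of $[0,1]^{\mathcal X}$.

**Step 2: the counts.** Let $Z_x$ be the number of transitions out of $x$ in one episode, and let $u(x)=\mathbb EZ_x\le H$. By the Markov property, $Z_x$ conditioned on $Z_x\ge1$ is geometric with mean $c=u(x)/q(x)$. Hence $\mathbb EZ_x^j\le q(x)\,j!\,c^j$.

The second form of Bernstein's inequality, with $\nu=2kq(x)c^2$, shows that the count in either group lies in $[ku(x)/2,\,3ku(x)/2]$ except with probability $2e^{-kq(x)/20}$. By Chernoff bounds, a state with $kq(x)<20L$ gets $M_x=0$, and a state with $kq(x)\ge160L$ gets $M_x>0$, each except with probability $e^{-L}$.

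Let $G=\{x:M_x>0\}$. Outside an event of probability $5Se^{-L}$, the second group has enough transitions at every state, and
$$x\in G:\ \ kq(x)\ge20L,\ \ \frac{ku(x)}8\le M_x\le nH;\qquad\quad x\notin G:\ \ q(x)\le\frac{160L}k.\tag{2}$$

**Step 3: a fixed function.** Condition on the first group. Generate the second group by giving each state $x$ an independent infinite list of draws from $P_x$, read in order. Define $\mu_x$ from the first $M_x$ entries. These empirical laws are independent across states, and on the event of Step 2 they are the ones the algorithm uses.

Fix $x\in G$ with $t=L/M_x\le1/16$. Fix $f\in[0,1]^{\mathcal X}$ independent of the list at $x$. Put $\sigma^2=\operatorname{Var}_{P_x}(f)$, $\hat\sigma^2=\operatorname{Var}_{\mu_x}(f)$ and $D=\mu_xf-P_xf$. Apply Bernstein's inequality to $f$ and to $(f-P_xf)^2$, whose variance is at most $\sigma^2$. Except with probability $4e^{-L}$,
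$$D^2\le4\sigma^2t+2t^2,\qquad|\hat\sigma^2+D^2-\sigma^2|\le\sigma^2/2+2t .$$
It follows that $\sigma^2/4-3t\le\hat\sigma^2\le3\sigma^2/2+2t$. Since $\kappa_x=16t$,
$$D^2\ \le\ 16t\hat\sigma^2+50t^2\ \le\ \kappa_x\hat\sigma^2+\kappa_x^2\ \le\ (5\sigma\sqrt t+17t)^2 .$$
Therefore
$$0\le P_xf-g_x(f)\le10\sigma\sqrt t+34t.\tag{3}$$

**Step 4: the function $v$.** For $s\in[0,1]$, let $v^{x,s}$ be the fixed point obtained when the equation at $x$ is replaced by $v(x)=s$. It is independent of the list at $x$. Contraction gives $\|v^{x,s}-v^{x,s'}\|_\infty\le|s-s'|$, and uniqueness gives $v=v^{x,v(x)}$.

Apply (3) to $v^{x,s}$ for every $s\in\{0,1/M_x,\dots,1\}$. When (2) holds, the total failure probability is at most $8SnHe^{-L}$. Together with Step 2, this is less than $\beta/2$.

One of these functions is within $1/M_x\le t$ of $v$. The maps $P_x$, $g_x$ and the standard deviation are all 1-Lipschitz. With $t_x=L/M_x$ and $\sigma_x^2=\operatorname{Var}_{P_x}(v)$, we obtain
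$$0\le P_xv-\ell_x(v)\le10\sigma_x\sqrt{t_x}+55t_x\qquad(x\in G).\tag{4}$$
If $t_x>1/16$, then $\ell_x(v)=0$ and (4) is immediate. For $x\notin G$ we also have $\ell_x(v)=0\le P_xv$. Hence $v\le T_{P^\star}v$ at every state.

**Step 5: the width.** Since $0\le v\le T_{P^\star}v$, convexity of the square gives
$$v(x)^2\le(1-\gamma)+\gamma P_x(v^2)-\gamma\sigma_x^2 .$$
The expected visit counts $a=u/\gamma$ satisfy $a^\top=p_0^\top+\gamma a^\top P_B^\star$ and sum to $H$. Summing the last display against $a$ yields $\sum_xu(x)\sigma_x^2\le1$.

Let $E=V^{\pi_B}_{P^\star}-v$. On $G$, inequality (4) gives
$$E(x)\le\gamma\big(P_xE+10\sigma_x\sqrt{t_x}+55t_x\big).$$
Off $G$, we have $E(x)\le\gamma$. Unrolling until the first visit outside $G$ gives
$$\rho_B-p_0^\top v\le\sum_{x\in G}u(x)\big(10\sigma_x\sqrt{t_x}+55t_x\big)+\sum_{x\notin G}q(x).$$
By (2), we have $u(x)t_x\le8L/k$ on $G$ and $|G|\le S_n$, and the last sum is at most $160LS_n/k$. The Cauchy–Schwarz inequality now gives
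$$\rho_B-p_0^\top v\le10\sqrt{8LS_n/k}+600LS_n/k .$$
The left side is also at most one, so it is $O(\sqrt{S_nL/n})$.

**Step 6: computation.** Value iteration gives a rational $\tilde v$ with $\|\tilde v-v\|_\infty\le1/(nH)$ in polynomial time. Then $T_{P^\star}\tilde v\ge\tilde v-2/(nH)$, so $\tilde v-2/n$ satisfies the lower Bellman inequality exactly. Treating $v^+$ symmetrically increases the width by at most $6/n$, which is absorbed in $C$. Theorem 1 with $\xi=1/n$ completes the proof. ∎

### A.3 Proof of Theorem 3

Project each row of $Q$, in $L_1$, onto the uncertainty ball of the baseline action. The true row lies in that ball, so the error at most doubles. We rename $2\delta$ as $\delta$.

Let $\epsilon^\star(x)=\mathrm{TV}(Q(\cdot|x),P_B^\star(\cdot|x))$, and let $\hat d$ be the normalized occupancy of $Q$. Episodes of the two chains can be coupled so that they separate with probability at most $\gamma H\delta$. The last state of an episode is distributed as the normalized occupancy. Since $1+\gamma H=H$, we get
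$$|\hat d^\top r_B-\rho_B|\le H\delta,\qquad\epsilon^\star\in\mathcal E:=\{\epsilon\in[0,1]^{\mathcal X}:\hat d^\top\epsilon\le H\delta\}.$$

**The algorithm.** Put $\tau=\sqrt{H\delta}$, $J=\lceil S/\tau^2\rceil$ and $\epsilon_1=0$. Round $j=1,\dots,J$ has four steps.

1. Let $R_j=\{x:\epsilon_j(x)>\tau\}$. Form $\mathcal U_j\subseteq\mathcal U$ by fixing the baseline row to $Q(\cdot|x)$ at every $x\notin R_j$.
2. Solve the RMDP over $\mathcal U_j$, obtaining a policy $\pi_j$ and value function $W_j$ as in Lemma 1.
3. Let $N_j$ equal $Q$ on the fixed rows and $\widehat P$ elsewhere. Let $h_j(x)$ be the expected number of transitions through the fixed row at $x$ in an episode of $\pi_j$ under $N_j$, with $h_j=0$ on $R_j$.
4. Obtain $\epsilon_{j+1}\in\mathcal E$ by a projected gradient ascent step on $\epsilon\mapsto h_j^\top\epsilon$.

Online gradient ascent on a set of diameter at most $\sqrt S$, with gradients of norm at most $H$ and a suitable fixed step, has regret at most $H\sqrt{SJ}$ [13]. Since $h_j^\top\epsilon_j\le H\tau$,
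$$\frac1J\sum_jh_j^\top\epsilon^\star\le2H\tau.\tag{5}$$

**The robust values are large.** In every $P\in\mathcal U_j$, the baseline follows $Q$ until it reaches $R_j$. An episode does so with probability at most $H\hat d(R_j)\le H^2\delta/\tau$. By Lemma 1,
$$p_0^\top W_j\ge\rho_B+\overline\Gamma-H\delta-H^2\delta/\tau.\tag{6}$$

**The robust values are nearly valid.** Let $C_j=\min\{P^\star,N_j\}$, entrywise. On a row that is not fixed, sending the missing mass of $C_j$ to the absorbing zero-reward state gives a distribution in the uncertainty ball. Thus $C_jW_j$ is at least the worst-case expectation of $W_j$ on that row. On a fixed row, $C_jW_j\ge QW_j-\epsilon^\star(x)$.

Let $V_j=V_{P^\star}^{\pi_j}$. Since $P^\star V_j\ge C_jV_j$, subtracting the Bellman equations gives
$$W_j-V_j\le\gamma\,\epsilon^\star\chi_j+\gamma C_j^{\pi_j}(W_j-V_j),$$
where $\chi_j(x)$ is the probability that $\pi_j$ uses a fixed row at $x$. Unrolling and using $C_j\le N_j$ gives
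$$\rho(\pi_j,P^\star)\ge p_0^\top W_j-h_j^\top\epsilon^\star .$$

By (5), the policy that draws $j$ uniformly at the start and then follows $\pi_j$ has true return at least
$$\rho_0=\frac1J\sum_jp_0^\top W_j-2H\tau .$$
Return it if $\rho_0>\rho_B$, and return $\pi_B$ otherwise. The result is safe. By (6), its improvement is at least $\overline\Gamma-H\delta-3H^{3/2}\sqrt\delta$. ∎

### A.4 Proofs of Theorems 4 and 5

One construction proves both theorems. The baseline collects each of $m$ uncertain payoffs once. A competing policy collects them along a walk in a graph, and nature can reduce the value of repeated visits.

**The instance.** Take a graph on $\{1,\dots,m\}$ with $m\ge2$. A *walk* is a sequence of $m$ vertices in which consecutive vertices are equal or adjacent. It is *Hamiltonian* if its vertices are distinct.

Let $n\ge K\ge2500m^6$. Choose a rational $\delta$ between one half of $\sqrt{K/n}/(100m^3)$ and that number. Set
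$$\eta=\frac1{m+1},\quad\gamma=1-\eta,\quad w=\frac1{1000m},\quad\omega_1=\gamma,\quad\omega_{t+1}=\gamma^2(\gamma\omega_t-w).$$
For $t\le m+1$ we have $\omega_t\ge\gamma^{3m+1}-mw\ge0.03$.

There are two absorbing states, $\top$ with reward one and $\bot$ with reward zero. All other rewards are zero. The actions are $0,\dots,m$, and the baseline always takes action $0$. Unspecified actions and unspecified probability mass lead to $\bot$. Unspecified errors are zero.

The MDP contains $K$ copies of the following component and starts at the state $s$ of a uniformly random copy. To *pay $\sum_i\alpha_ic_i$ at weight $\omega$* means to move to each state $c_i$ with probability $w\alpha_i/(\gamma\omega)$. Below, $\sum_i\alpha_i\le2m$, so these probabilities sum to at most $0.1$. The indices $i,j,t$ range over $1,\dots,m$.

| State | Action | Transition in the simulator | Error |
|---|---|---|---|
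| $c_0$ | $0$ | $\top$ with probability $1/4$ | $0$ |
| $c_i$ | $0$ | $\top$ with probability $1/4+\delta/2$ | $\delta$ |
| $s$ | $0$ | pay $\sum_ic_i+(m-4\delta/m^2)c_0$ at weight $1$ | $0$ |
| $s$ | $i$ | $y_{i,1}$ | $0$ |
| $y_{i,t}$ | $0$ | pay $c_i$ at weight $\omega_t$; otherwise move to $z_{i,t}$ | $0$ |
| $z_{i,t}$ | $j$ equal or adjacent to $i$ | $y_{j,t+1}$ with probability $1-\eta$; $o_{i,t}$ with probability $\eta$ | $2\eta$ |
| $o_{i,t}$ | $0$ | pay $\sum_{j\ne i}c_j+(m-t+1)c_0$ at weight $\omega_{t+1}$ | $0$ |
| $y_{i,m+1}$ | $0$ | pay $mc_0$ at weight $\omega_{m+1}$ | $0$ |

The number of states satisfies $K\le S\le5m^2K$. Define $\Delta=w\gamma\delta/m^2$. For a universal constant $c'>0$,
$$\Delta\ge c'm^{-7}\sqrt{S/n}.\tag{7}$$

**Lemma 2.** *If the graph has a Hamiltonian walk, some deterministic stationary policy exceeds the baseline by at least $\Delta$ in every $P\in\mathcal U$. If $m=2$, then $\overline\Gamma\ge\Delta$ for every graph.*

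*Proof.* Fix $P\in\mathcal U$ and a copy. Let $V$ be the value function of a stationary policy that takes action $0$ at all states $c$, $y$ and $o$. Put
$$\varphi=V(c_0)=\gamma/4,\qquad\theta_i=V(c_i)-\varphi,\qquad\Theta=\sum_i\theta_i .$$
Every admissible row at $c_i$ gives $\top$ probability at least $1/4$, so $\theta_i\ge0$.

Define $A_{i,t}$ by $\omega_tV(y_{i,t})=w[(2m-t+1)\varphi+A_{i,t}]$. The table gives $A_{i,m+1}=0$ and
$$\omega_{t+1}V(o_{i,t})=w[(2m-t)\varphi+\Theta-\theta_i].$$
At $s$, action $i$ is worth $w(2m\varphi+A_{i,1})$, and action $0$ is worth $w(2m\varphi+\Theta)-\Delta$.

An admissible row at $z_{i,t}$ removes at most $\eta$ of the simulator's mass, and all values are nonnegative. Its expectation of $V$ under action $j$ is therefore at least
$$(1-2\eta)V(y_{j,t+1})+\eta\min\{V(y_{j,t+1}),V(o_{i,t})\}.$$
Since $\eta/(1-\eta)=1/m$, a policy taking action $j$ satisfies
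$$A_{i,t}\ge\theta_i+\big(1-\tfrac1m\big)A_{j,t+1}+\tfrac1m\min\{A_{j,t+1},\Theta-\theta_i\}.\tag{8}$$

Let $\pi$ follow a Hamiltonian walk $i_1,\dots,i_m$ in every copy and take action $0$ elsewhere. Because $\Theta-\theta_{i_t}\ge\sum_{l>t}\theta_{i_l}$, backward induction in (8) gives $A_{i_t,t}\ge\sum_{l\ge t}\theta_{i_l}$. In particular, $A_{i_1,1}\ge\Theta$.

The values at $c_i$ may depend on the policy, since nature can redirect mass to any state. To account for this, let $D=V_P^\pi-V_P^{\pi_B}$. We have shown that
$$D(s)\ge\Delta+w\sum_iD(c_i).$$
At the states $z$ the baseline has value zero, so $D\ge0$. At all remaining states the two policies agree, so $D=\gamma P_BD$. If $\min D<0$, these relations would give $\min D\ge\max\{\gamma,mw\}\min D>\min D$. Hence $D\ge0$, and $D(s)\ge\Delta$ in every copy.

For $m=2$, let $V$ be the optimal value function of $P$. Then (8) holds for every available action. Choose $i$ with the largest $\theta_i$ and take $j=i$. This gives $A_{i,2}\ge\theta_i$ and
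$$A_{i,1}\ge\theta_i+\min\{\theta_i,\Theta-\theta_i\}=\Theta .$$
Optimal values dominate baseline values at every $c_i$, so $V(s)-V_P^{\pi_B}(s)\ge\Delta$. ∎

**The true model.** Draw independent uniform vertices $I_1,\dots,I_K$. Copy $k$ has the following true transitions.

- State $c_i$ moves to $\top$ with probability $1/4+\delta$ if $i=I_k$, and $1/4$ otherwise.
- State $z_{i,t}$, under action $j$, moves to $(y_{j,t+1},o_{i,t},\bot)$ with probabilities $(1-2\eta,\eta,\eta)$ if $i=I_k$, and $(1-\eta,0,\eta)$ otherwise.

All these models lie in $\mathcal U$ and have the same baseline performance. Thus $\rho_B$ reveals nothing about the $I_k$.

We *read a walk* from a policy in a given copy by presenting it with the states $s,y,z,y,z,\dots$ that follow its own actions. If it takes action $0$ at $s$, no walk is produced. If it takes an action leading directly to $\bot$, we complete the walk by repeating the current vertex.

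**Lemma 3.** *Suppose an algorithm has improvement at least $\Delta/2$ with probability at least $2/3$ on this random model. Then reading a walk from its policy in a uniformly random copy produces a Hamiltonian walk with probability at least $1/8$.*

*Proof.* Consider a walk in copy $k$ that visits $I_k$ exactly $N$ times. Here $\Theta=\theta_{I_k}=\gamma\delta$. The computation leading to (8) gives $A_{i,t}=A_{j,t+1}$ when $i\ne I_k$, and $A_{i,t}=\gamma\delta+(1-1/m)A_{j,t+1}$ when $i=I_k$. So the improvement of the walk is
$$\Delta\big[m^2(f(N)-1)+1\big],\qquad f(N)=\sum_{l=0}^{N-1}\big(1-\tfrac1m\big)^l\le N-\tfrac1m\mathbf 1\{N\ge2\}.$$
The visit counts of a walk sum to $m$. The bracket, averaged over a uniform $I_k$, is therefore one for a Hamiltonian walk and at most zero otherwise.

In the true models, a trajectory that leaves the path $s,y,z,\dots$ never returns to it, and action $0$ is optimal afterwards. Completing an abandoned walk can only increase its return. Hence the improvement of any policy in copy $k$ is at most $\Delta F_k(I_k)$, where $F_k$ is the expected bracket of the walk read from that policy, counted as zero if there is no walk. If $h_k$ is the probability of reading a Hamiltonian walk, then
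$$\frac1m\sum_iF_k(i)\le h_k,\tag{9}$$
and the values of $F_k$ lie in an interval of length $m^3$.

The likelihood of the episodes factorizes over copies. Given the episodes and the algorithm's randomness, the $I_k$ are therefore independent. Let $\nu_k$ be the total variation distance between the posterior of $I_k$ and the uniform law.

In expectation, the episodes contain at most $n/K$ transitions out of $c_{I_k}$. Compare their law with the one in which this state moves to $\top$ with probability $1/4$. This bounds the mutual information between $I_k$ and the episodes by
$$\frac nK\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac14+\delta)\,\|\,\mathrm{Ber}(\tfrac14)\big)\le\frac{6n\delta^2}K .$$
Pinsker's and Jensen's inequalities give $\mathbb E\nu_k\le\delta\sqrt{3n/K}$.

Let $\bar h=K^{-1}\sum_kh_k$. Let $R$ be the sum of $m^3K^{-1}\sum_k\nu_k$ and the absolute deviation of $K^{-1}\sum_kF_k(I_k)$ from its posterior mean. By (9), the total improvement is at most $\Delta(\bar h+R)$. By conditional independence,
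$$\mathbb ER\le m^3\big(\delta\sqrt{3n/K}+K^{-1/2}\big)\le\frac{\sqrt3}{100}+\frac1{50}<\frac1{24}.$$
Thus $R\le1/4$ with probability at least $5/6$. Combined with the hypothesis, this gives $\bar h\ge1/4$ with probability at least $1/2$. Hence $\mathbb E\bar h\ge1/8$. ∎

*Proof of Theorem 4.* Take $m=2$, the graph with no edges, and $K=\lfloor S/20\rfloor$. Then $\Delta/2\ge c\sqrt{S/n}$ for a universal $c>0$, and Lemma 2 gives $\overline\Gamma\ge\Delta$. Suppose an algorithm had improvement at least $\overline\Gamma-\Delta/2$ with probability at least $2/3$ for every true model. By Lemma 3 it would yield a Hamiltonian walk, and none exists.

By (9), every fixed policy has nonpositive improvement on average over the $I_k$. The baseline has improvement zero, so $\Gamma=0$. ∎

*Proof of Theorem 5.* Given a graph on $m$ vertices, build the instance with $n=S^b$. Draw the $I_k$, simulate the episodes, run the algorithm, and read a walk from a random copy. Accept if the walk is Hamiltonian. This takes expected time polynomial in $S$, and a graph without a Hamiltonian path is never accepted.

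If the graph has a Hamiltonian path, Lemma 2 gives $\Gamma\ge\Delta$, witnessed by a deterministic stationary policy. Whenever $\lambda(S)\le c'm^{-7}/2$, inequality (7) shows that the algorithm has improvement at least $\Delta/2$ with probability at least $2/3$. By Lemma 3, we accept with probability at least $1/8$. Stopping after a constant multiple of the expected running time leaves a constant acceptance probability, which repetition amplifies.

For the first statement, take $K=m^a$ with an integer $a\ge\max\{7,8/\alpha\}$. Then $\lambda(S)\le m^{-8}$, and the running time is polynomial in $m$. For the second, take $K=2^{\lceil\sqrt m\rceil}$. Then $\lambda(S)\le m^{-7.5}$, and the running time is $2^{O(\sqrt m)}$. In both cases, the conditions $K\ge2500m^6$ and $\lambda(S)\le c'm^{-7}/2$ hold for all sufficiently large $m$. ∎
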